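\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Diag}{Diag}

\title{Almost simultaneous diagonalizability of quadratic forms\\ without canonical forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic forms are almost simultaneously diagonalizable via congruence (ASDC) when arbitrarily small perturbations make them diagonal in a common basis. Wang and Jiang determined which pairs and which nonsingular triples are ASDC. In particular, they proved that all singular pairs are, and that one extra variable suffices to diagonalize a generic pair. Their arguments work block by block through the canonical form of a symmetric pencil. This paper proves the same theorems, for real symmetric and for Hermitian matrices, by short arguments from basic linear algebra. Singular pairs are handled by Lagrange interpolation and completing the square. Nonsingular pairs and triples are handled together, by one perturbation whose nonzero eigenvalues solve a quadratic equation.
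\end{abstract}

\section{Introduction}

This paper gives elementary proofs of the theorems of Wang and Jiang \cite{WJ} on limits and restrictions of simultaneously diagonalizable quadratic forms.

Real symmetric matrices $A_1,\dots,A_k$ are \emph{simultaneously diagonalizable via congruence} (SDC) when one invertible $P$ makes every $P^\intercal A_iP$ diagonal. Wang and Jiang relaxed this property in two ways. One may perturb the matrices slightly, which gives the \emph{almost SDC} (ASDC) property. Or one may add $d$ rows and columns, which gives the \emph{$d$-restricted SDC} ($d$-RSDC) property.

\subsection{Motivation}

When the quadratic forms in a quadratically constrained quadratic program (QCQP) are diagonal, its semidefinite relaxation reduces to a second-order cone program. The ASDC and $d$-RSDC properties describe the QCQPs that can be brought to this shape at the price of a small error or of $d$ new variables; see \cite{WJ}.

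The characterizations in \cite{WJ} do not mention Jordan or Kronecker structure, but their proofs depend on it. For singular pairs, the proof starts from the canonical form of a symmetric pencil \cite{LR} and perturbs its regular blocks using the spectra of tridiagonal Toeplitz matrices. It then computes the characteristic polynomials of two families of bordered matrices and solves an inverse eigenvalue problem. For triples, the proof adds an analysis of matrices with triangular Toeplitz blocks and builds a different perturbation for each of three patterns of Jordan blocks. Our aim is to remove this machinery.

\subsection{Main contributions and outline}

Theorems~\ref{thm:singular}--\ref{thm:rsdc} and Corollary~\ref{cor:pair} are due to Wang and Jiang. Our contribution is their proofs, which use no result of \cite{WJ} and no classification of pencils.

\begin{itemize}
\item Section~\ref{sec:prelim} gives the definitions and restates them in terms of squares of linear forms.
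\item Section~\ref{sec:singular} proves that every singular pair is ASDC (Theorem~\ref{thm:singular}). If the forms have a common null vector, an interpolation identity supplies the required squares. If they do not, the pair induces a singular pair in two fewer variables.
\item Section~\ref{sec:nonsingular} characterizes the nonsingular ASDC triples (Theorem~\ref{thm:triple}). Nonsingular pairs need no separate argument (Corollary~\ref{cor:pair}).
\item Section~\ref{sec:rsdc} obtains the $d$-RSDC property of generic pairs, for all $d\ge1$, from the same interpolation identity (Theorem~\ref{thm:rsdc}).
\end{itemize}
We do not revisit the counterexamples or the computational study in \cite{WJ}.

\begin{remark}
We work over $\R$. Appendix~\ref{sec:hermitian} lists the changes that give the Hermitian versions.
\end{remark}

\subsection{Related work}

\paragraph{The ASDC and RSDC properties.}
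The closest work is \cite{WJ}, which contains the only earlier proofs of these theorems that we know of. Ding, Li and Zhang \cite{DLZ} compare ASDC and RSDC with other weak notions of diagonalizability, and quote the ASDC characterizations from \cite{WJ}. Two ideas in Section~\ref{sec:singular} come from \cite{WJ}: counting squares of linear forms, and trading $m$ nonreal eigenvalues for $m+1$ freely chosen real ones. There the trade is made by solving a linear system for the border of a matrix. Here it is an instance of the classical Euler--Lagrange identity \eqref{eq:euler}. The passage from an isotropic vector $v$ to the quotient $v^\perp/\R v$, which drives our induction, is a standard device for quadratic forms. For the nonsymmetric counterpart of Lemma~\ref{lem:squares}, see \cite{tBK}.

\paragraph{Commuting matrices.}
Motzkin and Taussky \cite{MT} approximated any two commuting complex matrices by simultaneously diagonalizable ones. As in \cite{WJ}, our Section~\ref{sec:nonsingular} follows their plan of creating a second eigenvalue and splitting the space. Writing one matrix as a polynomial in the other is also standard \cite{Gur}. De la Cruz and Saltenberger \cite{dCS} prove density results of this kind for complex indefinite inner products, without requiring real eigenvalues. Keeping the eigenvalues real is the task of Lemma~\ref{lem:split}. It combines two familiar tools: self-adjoint perturbations of rank one (see, e.g., \cite{MMRR}), and the telescoping sum that turns any operator into one commuting with a given nilpotent operator.

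\subsection{Notation}

We write $\Sym^n$ for the real symmetric $n\times n$ matrices and identify $A\in\Sym^n$ with the form $A(x)=x^\intercal Ax$. A \emph{square} is the square of a real linear form. Eigenvalues are taken in $\C$, and a bar denotes complex conjugation.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A tuple $(A_1,\dots,A_k)$ in $\Sym^n$ is \emph{ASDC} if it is a limit of SDC tuples. It is \emph{$d$-RSDC} if its members are the leading $n\times n$ blocks of an SDC tuple in $\Sym^{n+d}$. It is \emph{singular} if no real linear combination of its members is invertible, and \emph{nonsingular} otherwise.
\end{definition}

The ASDC property is preserved by limits, by changes of basis, and by invertible linear recombinations of the tuple. For a nonsingular tuple we may therefore take the first matrix to be invertible.

\begin{definition}
A tuple of quadratic forms is \emph{spanned by $r$ squares} if all of its members are real linear combinations of the same squares $\ell_1^2,\dots,\ell_r^2$. The linear forms $\ell_i$ may be dependent or zero.
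\end{definition}

The SDC property says exactly that this holds with $r=n$ and independent $\ell_i$. Since any $n$ linear forms on $\R^n$ can be perturbed to independent ones, we have the following.

\begin{observation}\label{obs:squares}
A tuple in $\Sym^n$ that is spanned by $n$ squares is ASDC.
\end{observation}

\begin{definition}
A pair $(A,B)$ in $\Sym^n$ is \emph{generic} if $A$ is invertible and $A^{-1}B$ has $n$ distinct eigenvalues.
\end{definition}

The nongeneric pairs are the zeros of a polynomial, namely $\det A$ times the discriminant of $\det(tA-B)$. This polynomial does not vanish at $(I,\Diag(1,\dots,n))$, which gives our second observation.

\begin{observation}\label{obs:generic}
Almost every pair is generic. In particular, generic pairs are dense.
\end{observation}

\section{The ASDC property of singular pairs}\label{sec:singular}

Two small pairs show the two mechanisms in the proof.

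\begin{example}
The pair $(x_1x_2,\ x_1^2-x_2^2)$ on $\R^3$ is singular because it omits $x_3$. It is spanned by $x_1^2$, $x_2^2$ and $(x_1+x_2)^2$, so it is ASDC. The unused variable makes room for one extra square.
\end{example}

\begin{example}
The pair $(yw,\ sw)$ in the variables $s,y,w$ is singular but has no common null vector. For every linear form $\ell$ and every $\epsilon>0$,
\begin{equation}\label{eq:complete}
w\ell+\epsilon\ell^2=\epsilon\Bigl(\ell+\frac{w}{2\epsilon}\Bigr)^2-\frac{w^2}{4\epsilon}.
\end{equation}
Hence the nearby pair $(yw+\epsilon y^2,\ sw+\epsilon s^2)$ is spanned by three squares.
\end{example}

\subsection{One extra square}

Let $\omega$ be a monic polynomial of degree $N$ with distinct roots. Then
\begin{equation}\label{eq:euler}
\sum_{\theta:\ \omega(\theta)=0}\frac{g(\theta)}{\omega'(\theta)}=0
\qquad\text{for every polynomial $g$ with }\deg g\le N-2.
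\end{equation}
Indeed, by Lagrange's interpolation formula the sum is the coefficient of $t^{N-1}$ in $g(t)$.

\begin{lemma}\label{lem:squares}
A generic pair $(A,B)$ in $\Sym^n$ is spanned by $n+1$ squares.
\end{lemma}

\begin{proof}
Take a basis $u_1,\dots,u_n$ of $\C^n$ with $Bu_i=\lambda_iAu_i$, where $\lambda_1,\dots,\lambda_m$ are the nonreal eigenvalues. Choose real vectors for real eigenvalues and conjugate vectors for conjugate eigenvalues. Symmetry gives $(\lambda_i-\lambda_j)u_i^\intercal Au_j=0$. So, for $x=\sum_i z_iu_i\in\R^n$,
\begin{equation}\label{eq:diag}
A(x)=\sum_{i=1}^n d_iz_i^2,\qquad B(x)=\sum_{i=1}^n\lambda_id_iz_i^2,
\end{equation}
where $d_i=u_i^\intercal Au_i$ is nonzero because $A$ is invertible. The terms with $i>m$ are already real multiples of squares. It remains to express the sums over $i\le m$ through $m+1$ squares, and we may assume $m>0$.

Pick distinct $\xi_0,\dots,\xi_m\in\R$ and form the real polynomial
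\[
\omega(t)=\prod_{i=1}^m(t-\lambda_i)\prod_{j=0}^m(t-\xi_j).
\]
Multiplying $u_i$ by $c\in\C$ multiplies $d_i$ by $c^2$. Using conjugate factors for conjugate vectors, we arrange that $d_i=-1/\omega'(\lambda_i)$ for $i\le m$.

Let $f_x$ be the polynomial of degree less than $m$ with $f_x(\lambda_i)=z_i$ for $i\le m$. It depends linearly on $x$, and it is real because conjugate nodes carry conjugate values. Thus each $x\mapsto f_x(\xi_j)$ is a real linear form. For $k\in\{0,1\}$, the polynomial $t^kf_x(t)^2$ has degree at most $2m-1=\deg\omega-2$. So \eqref{eq:euler} gives
\[
\sum_{i=1}^m\lambda_i^kd_iz_i^2=\sum_{j=0}^m\frac{\xi_j^k}{\omega'(\xi_j)}\,f_x(\xi_j)^2,\qquad k=0,1.\qedhere
\]
\end{proof}

\subsection{Induction on the dimension}

\begin{theorem}\label{thm:singular}
Every singular pair $(A,B)$ in $\Sym^n$ is ASDC.
\end{theorem}

\begin{proof}
We use induction on $n$. If $n=1$, then $A=B=0$, so let $n\ge2$. For each real $t\ne0$ choose a unit vector $v_t$ with $(A+tB)v_t=0$. Let $v$ be a limit of $v_t$ along some sequence $t\to0$. Then $Av=0$, and therefore
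\begin{equation}\label{eq:orth}
v^\intercal Bv_t=t^{-1}v^\intercal(A+tB)v_t=0\qquad\text{for all }t\ne0.
\end{equation}

\paragraph{Case 1: $Bv=0$.}
In a basis containing $v$, both forms involve only the other $n-1$ variables. By Observation~\ref{obs:generic} and Lemma~\ref{lem:squares} in dimension $n-1$, the pair is a limit of pairs spanned by $n$ squares. It is ASDC by Observation~\ref{obs:squares}.

\paragraph{Case 2: $Bv\ne0$.}
By \eqref{eq:orth}, the hyperplane $H=\{x: v^\intercal Bx=0\}$ contains every $v_t$, and hence $v$. As $v$ is orthogonal to $H$ for both $A$ and $B$, they induce forms $A',B'$ on the $(n-2)$-dimensional space $H/\R v$. No $v_t$ is a multiple of $v$, since $(A+tB)v=tBv\ne0$. So the class of $v_t$ is a nonzero null vector of $A'+tB'$ for every $t\neq 0$. Thus $n\ge3$ and $(A',B')$ is singular. By induction, it is ASDC.

Choose coordinates $(s,y,w)\in\R\times\R^{n-2}\times\R$ in which $v=(1,0,0)$ and $H=\{w=0\}$. Then
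\[
A=A'(y)+w\,\ell_A(y,w),\qquad B=B'(y)+w\,\ell_B(s,y,w)
\]
with linear forms $\ell_A,\ell_B$. The variable $s$ is absent from $\ell_A$ because $Av=0$.

Since ASDC is preserved by limits, it suffices to show that every pair of this shape with $(A',B')$ SDC is ASDC. After a change of the variables $y$, we then have $A'=\sum_i a_iy_i^2$ and $B'=\sum_i b_iy_i^2$. By taking limits once more, we may suppose that every $a_i\ne0$. Completing the squares in $A$ gives real numbers $c_i$ and $\alpha$ with
\[
A=\sum_{i=1}^{n-2}a_i(y_i+c_iw)^2+\alpha w^2,\qquad
B=\sum_{i=1}^{n-2}b_i(y_i+c_iw)^2+w\ell
\]
for some linear form $\ell$. By \eqref{eq:complete}, the pair $(A,B+\epsilon\ell^2)$ is spanned by the squares of the $n$ forms $y_i+c_iw$, $w$ and $\ell+w/(2\epsilon)$. Apply Observation~\ref{obs:squares} and let $\epsilon\to0$.
\end{proof}

\section{The ASDC property of nonsingular pairs and triples}\label{sec:nonsingular}

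The goal of this section is the following theorem.

\begin{theorem}\label{thm:triple}
Let $A,B,C\in\Sym^n$ with $A$ invertible. The triple $(A,B,C)$ is ASDC exactly when $A^{-1}B$ and $A^{-1}C$ commute and have only real eigenvalues. In that case only $B$ and $C$ need to be perturbed.
\end{theorem}

Equip $\R^n$ with the nondegenerate, possibly indefinite, form $\ip{x,y}=x^\intercal Ay$. Orthogonality and self-adjointness refer to this form, so $S$ is self-adjoint when $AS$ is symmetric.

\begin{definition}
A pair $(S,T)$ of operators is \emph{admissible} if $S$ and $T$ are self-adjoint, commute, and have only real eigenvalues. It is \emph{split} if $S$ and $T$ are diagonal in a common orthogonal basis of $\R^n$.
\end{definition}

Split pairs are admissible. The identity $P^{-1}A^{-1}BP=(P^\intercal AP)^{-1}(P^\intercal BP)$ shows that
\begin{equation}\label{eq:split}
(A,B,C)\text{ is SDC}\iff(A^{-1}B,A^{-1}C)\text{ is split}.
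\end{equation}
We need only one perturbation.

\begin{lemma}\label{lem:split}
Let $(S,T)$ be an admissible pair of nilpotent operators with $\dim\ker S\ge2$. There is an operator $R$ such that, for every $\epsilon>0$, the pair $(S,T+\epsilon R)$ is admissible and $T+\epsilon R$ has at least two distinct eigenvalues.
\end{lemma}

\begin{proof}
Take $p\ge0$ maximal with $S^p\ne0$, and then $q\ge0$ maximal with $S^pT^q\ne0$. (Zeroth powers equal $I$.) As $S^pT^q$ is self-adjoint and nonzero, there are a vector $y$ and a sign $\sigma$ with $\sigma\ip{y,S^pT^qy}>0$. Put $x=T^{\lfloor q/2\rfloor}y$ and
\[
\mu_j=\sigma\ip{x,S^pT^jx}=\sigma\ip{y,S^pT^{j+2\lfloor q/2\rfloor}y}.
\]
Then $\mu_j=0$ for $j\ge2$. If $q$ is odd, then $\mu_1>0$. If $q$ is even, then $\mu_1=0$ and $\mu_0>0$. Either way, $t^2-\epsilon\mu_0t-\epsilon\mu_1$ has two distinct real roots.

Let $E$ be the self-adjoint operator $z\mapsto\sigma\ip{x,z}x$, and set
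\[
R=\sum_{i=0}^pS^iES^{p-i}.
\]
Then $R$ is self-adjoint and $SR-RS=S^{p+1}E-ES^{p+1}=0$. So $T+\epsilon R$ commutes with $S$ and preserves $K=\ker S$. Each complex eigenspace of $T+\epsilon R$ is invariant under the nilpotent operator $S$, and so contains a nonzero vector killed by $S$. Hence $T+\epsilon R$ and its restriction to $K$ have the same set of eigenvalues.

On $K$, the operator $R$ is the map $z\mapsto\sigma\ip{x,z}S^px$, of rank at most one. Let $r=\dim K$ and $t\neq0$. The determinant formula for a rank-one update, together with $(tI-T)^{-1}=\sum_{j\ge0}t^{-j-1}T^j$, gives
\[
\det\bigl((tI-T-\epsilon R)|_K\bigr)
=t^r\Bigl(1-\epsilon\sigma\ip{x,(tI-T)^{-1}S^px}\Bigr)
=t^{r-2}\bigl(t^2-\epsilon\mu_0t-\epsilon\mu_1\bigr).
\]
Since $r\ge2$, this polynomial has at least two distinct roots, and all of its roots are real.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triple}]
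Necessity follows from \eqref{eq:split}: matrices near $A$ are invertible, and both commutativity and reality of eigenvalues pass to limits.

For sufficiency, by \eqref{eq:split} it is enough to show that every admissible pair $(S,T)$ is a limit of split pairs. We use induction on $n$. The case $n=1$ is trivial, so let $n\ge2$.

Suppose first that $S$ or $T$ has two distinct eigenvalues. The generalized eigenspaces of that operator are proper subspaces, invariant under both $S$ and $T$, with direct sum $\R^n$. By self-adjointness they are mutually orthogonal, so the form is nondegenerate on each. The induction hypothesis applies to each of them, and an orthogonal sum of split pairs is split.

Otherwise, after subtracting real multiples of $I$, we may assume that $S$ and $T$ are nilpotent. If $\dim\ker S\ge2$, Lemma~\ref{lem:split} exhibits $(S,T)$ as a limit of pairs covered by the previous paragraph.

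Finally, suppose $\dim\ker S=1$. Then $\dim\ker S^{n-1}\le n-1$, so some $u$ has $S^{n-1}u\ne0$, and $u,Su,\dots,S^{n-1}u$ is a basis. Write $Tu=f(S)u$ with $f$ a real polynomial. Commutativity gives $T=f(S)$. The pair $(0,S)$ has just been covered, because its first member has a kernel of dimension $n\ge2$. So $S$ is a limit of operators $S_j$, each diagonal in an orthogonal basis. The pairs $(S_j,f(S_j))$ are split and converge to $(S,T)$.
\end{proof}

Taking $C=0$ gives the result for nonsingular pairs. Together with Theorem~\ref{thm:singular}, it decides the ASDC property for all pairs.

\begin{corollary}\label{cor:pair}
Let $A,B\in\Sym^n$ with $A$ invertible. The pair $(A,B)$ is ASDC exactly when $A^{-1}B$ has only real eigenvalues.
\end{corollary}

\section{Restricted SDC}\label{sec:rsdc}

Lemma~\ref{lem:squares} involves no approximation, so it also gives exact diagonalizations in more variables.

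\begin{theorem}\label{thm:rsdc}
A generic pair $(A,B)$ in $\Sym^n$ is $d$-RSDC for every $d\ge1$. Consequently, almost every pair is $1$-RSDC, and every pair is a limit of $1$-RSDC pairs.
\end{theorem}

\begin{proof}
Let the rows of $L\in\R^{(n+d)\times n}$ be the $n+1$ linear forms of Lemma~\ref{lem:squares}, followed by $d-1$ zero rows. Then $A=L^\intercal D_AL$ and $B=L^\intercal D_BL$ with $D_A,D_B$ real and diagonal. As $A$ is invertible, $L$ has rank $n$, so we can append $d$ columns to obtain an invertible matrix $M$. The pair $(M^\intercal D_AM,\ M^\intercal D_BM)$ is SDC and has leading blocks $A$ and $B$. The remaining claims follow from Observation~\ref{obs:generic}.
\end{proof}

\appendix

\section{The Hermitian case}\label{sec:hermitian}

All of the results above hold for Hermitian matrices under the congruence $A\mapsto P^*AP$. Replace $\R^n$ by $\C^n$ and transposes by conjugate transposes. A square now means $|\ell|^2$ with $\ell$ complex linear, and linear combinations of forms keep real coefficients. Section~\ref{sec:prelim} and the proof of Theorem~\ref{thm:rsdc} need nothing more. The other proofs change as follows.

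\begin{itemize}
\item \emph{Lemma~\ref{lem:squares}.} The polynomial $\det(tA-B)$ is real, so each $i$ has a partner $i'$ with $\lambda_{i'}=\bar\lambda_i$. Take any eigenbasis. Then $u_j^*Au_i=0$ unless $j=i'$. So \eqref{eq:diag} holds with $\bar z_{i'}z_i$ in place of $z_i^2$, where $d_i=u_{i'}^*Au_i=\overline{d_{i'}}\ne0$. The terms with $i>m$ are real multiples of $|z_i|^2$. Rescaling one vector from each nonreal pair gives $d_i=-1/\omega'(\lambda_i)$ for $i\le m$.

The polynomial $f_x$ is now complex. Let $\bar f_x$ be the polynomial with conjugate coefficients. The product $\bar f_xf_x$ takes the value $\bar z_{i'}z_i$ at $\lambda_i$ and the value $|f_x(\xi_j)|^2$ at $\xi_j$. Apply \eqref{eq:euler} to $t^k\bar f_x(t)f_x(t)$.

\item \emph{Theorem~\ref{thm:singular}.} Use the quotient $H/\C v$ and allow complex $c_i$. Replace each product $w\ell$ by $\operatorname{Re}(\bar w\ell)$, and likewise for $\ell_A$ and $\ell_B$. Identity \eqref{eq:complete} becomes
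\[
\operatorname{Re}(\bar w\ell)+\epsilon|\ell|^2=\epsilon\Bigl|\ell+\frac{w}{2\epsilon}\Bigr|^2-\frac{|w|^2}{4\epsilon}.
\]

\item \emph{Lemma~\ref{lem:split} and Theorem~\ref{thm:triple}.} Use $\ip{x,y}=x^*Ay$. The numbers $\mu_j$ are real because $S^pT^j$ is self-adjoint. In the last step of the theorem, $T=f(S)$ holds at first with a complex $f$. Taking adjoints gives $T=\bar f(S)$, so $f$ may be replaced by the real polynomial $(f+\bar f)/2$.
\end{itemize}

\end{document}
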